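# SOUND AND COMPLETE PRIORS: BAYESIAN CONVERGENCE WITHOUT EXCEPTIONAL WORLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian convergence theorems exempt a set of worlds of prior probability zero, and in those worlds an agent can become certain of a falsehood. The exemption can be removed for one solvable problem at a time by tailoring a prior to it. But an agent has one prior and many problems, some of them unsolvable. This paper shows that, given countably many empirical problems, every prior lies within $\varepsilon$ of a single countably additive prior with two properties that hold in *every* world. It is *complete*: it converges to any true hypothesis that some method can verify in the limit. It is also *sound*: when the data stream determines the answer to a problem, solvable or not, its posteriors never converge to anything but the truth. For first-order worlds whose individuals are all eventually observed, one limit-computable prior is sound and complete for all sentences under all presuppositions. A second construction gives, for every finite relational language, an exchangeable prior that tracks observed frequencies and performs full enumerative induction on all universal laws at once. It achieves two of Lin's three modes of convergence on all these problems simultaneously. No prior achieves all three wherever they are separately achievable.

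## §1. Introduction.

Of a deductive logic we ask that it be sound and complete. An inductive logic cannot be sound step by step, since its conclusions outrun its premises. Yet both demands make sense in the long run:

> SOUNDNESS. Whatever it settles on is true.
>
> COMPLETENESS. Whatever truth can be reliably settled on, it settles on.

There is one evident obstacle. Two worlds may supply the same observations forever and still disagree about whether all ravens are black, because one of them contains a nonblack raven that is never seen. Lin [15] calls this a *Cartesian scenario*, and he argues that a good learner should accept error there in order to succeed elsewhere.

This paper asks whether a Bayesian faces any other obstacle. Can one probability function, updated by conditionalization, be sound and complete for all the remaining questions expressible in her language, with no worlds set aside? The answer is yes, and an arbitrarily small change to the prior she already has is enough.

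Section 2 explains the difficulty, and Section 3 describes the solution informally. The definitions and theorems occupy Sections 4–8. The longer proofs are in the Appendix.

## §2. The problem of the single prior.

According to Lin's *learning-theoretic Bayesianism*, the best priors for a problem achieve the highest mode of convergence to the truth that the problem allows. He constructs such a prior for the question whether all ravens are black. The recommendation is made problem by problem, but an agent's opinions on different questions all come from one prior. So we need to know how much one prior can do.

The usual Bayesian reply cites the martingale convergence theorem. If the data stream determines the truth value of a hypothesis, the posterior tends to that value with prior probability one [9]. Kelly [14] and Belot [2] object that the exceptional worlds may be plentiful. In those worlds the posterior may even converge to the wrong answer.

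Here is an example. Lin's prior gives probability $2^{-n-1}$ to the proposition that all ravens are black and the first $n$ things observed are black ravens. Consider a second prior on which black ravens appear until time $t$ and a nonblack one appears then, where $t$ has probability $1/(t(t+1))$. It gives probability $1/(n+1)$ to an initial run of $n$ black ravens. Mix it into Lin's prior with any positive weight. In a world of black ravens only, the resulting agent becomes certain that some raven is not black.

So it is not enough to give every consistent hypothesis positive probability. That secures confirmation of a law by the conjunction of its instances [11], but not by the total evidence. Nor can we combine good priors for different problems by averaging, since a prior chosen for one problem may spoil another.

Learning theorists have supplied parts of what is needed. The closest result is Juhl's Bayesian completeness theorem [12, 13]: for each solvable problem of a broad type, some prior solves it. That prior depends on the problem, and the theorem says nothing about unsolvable problems. Baltag, Gierasimczuk, and Smets [1] prove a counterpart for plausibility orders. Osherson, Stob, and Weinstein [19] give one machine for all solvable first-order problems, but it is not a probability function.

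Those who want the prior to be symmetric face a further difficulty. Carnap's methods [6] track observed frequencies but give universal laws probability zero in an infinite universe. Hintikka [10] repaired this for monadic languages. I know of no symmetric prior in the literature that does both jobs on every data stream once relations are admitted; see [20] for polyadic inductive logic. And Putnam's critique of Carnap [22] suggests that no single confirmation function can learn all that other methods learn.

## §3. A solution.

**3.1. Repairing a prior.** Fix countably many problems, which may differ in their questions and presuppositions. Take any prior and any $\varepsilon>0$. Theorem 5.1 gives a new prior that changes no probability by more than $\varepsilon$ and has the following guarantees.

On a solvable problem, it converges to the truth in every world. On an unsolvable problem free of Cartesian underdetermination, it must sometimes fail to converge to the truth, as every method must. But in every world the true hypothesis returns to near certainty infinitely often, for longer and longer stretches. Failure therefore always takes the form of not settling down.

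**3.2. Full enumerative induction.** In first-order logic, completeness has a familiar meaning. Say that a prior is fully inductive if, under any true presupposition, it becomes certain of every true universal sentence. Lin's defense of one enumerative induction can then be extended to all of them:

> 1. (Evaluative Premise) If one prior can succeed on all solvable first-order problems, then the best priors for that family of problems do so.
> 2. (Mathematical Premise) One prior can, and it can be sound as well (Theorem 6.4).
> 3. (Mathematical Premise) A prior does so if and only if it is fully inductive (Proposition 6.3).
> 4. (Conclusion) The best priors for that family are fully inductive.

**3.3. Symmetry.** Theorem 7.2 provides an exchangeable prior for any finite relational language. It tracks frequencies and learns every name-free universal law, on every stream and under every name-free presupposition. When Cartesian scenarios are admitted, it converges almost everywhere and on a maximal domain, in Lin's sense. Section 8 shows that his third mode, stability, cannot be added across problems.

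**3.4. Antecedents.** Soundness is a probabilistic relative of reliable identification [5] and partial identification [18]. Completeness has an analogue in real analysis, where a change of measure makes a Darboux function of Baire class one approximately continuous [21]. The main proof borrows the tree method of priority arguments. The symmetric construction uses Gaifman's device of sampling individuals from a structure [8], together with a Pólya urn [4].

## §4. Problems and priors: The basics.

DEFINITION 4.1. A **frame** consists of a measurable space $\mathcal S$ of **states**, a countable set $D$ of **data**, and a measurable map that assigns to each state a **data stream** in $D^{\mathbb N}$. Measurable subsets of $\mathcal S$ are **propositions**. A **prior** is a countably additive probability measure on $\mathcal S$.

Write $s|n$ for the first $n$ data in state $s$. Such a finite sequence is a **node**, and $s$ **passes through** it. Let $[\sigma]$ be the set of states passing through the node $\sigma$. For a set $U$ of nodes, let $[U]=\bigcup_{\sigma\in U}[\sigma]$. Every node counts as an extension of itself. An **antichain** is a set of nodes none of which extends another.

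A proposition is **compatible** with $\sigma$ if it meets $[\sigma]$. It is **empirical** if it is the preimage of a Borel set of streams. It is a **law** if it has the form $\mathcal S\setminus[U]$, so that it is eventually refuted whenever it is false.

DEFINITION 4.2. A **problem** is a countable set of pairwise disjoint propositions, its **hypotheses**. Their union $A$ is its **presupposition**. A **learning method** $M$ maps each node to a hypothesis or to suspension of judgment.

- $M$ **verifies $h$ in the limit** if, for every $s\in A$, we have $s\in h$ exactly when $M(s|n)=h$ for all sufficiently large $n$.
- The problem is **solvable** if one method verifies all its hypotheses in the limit.
- The problem is **determined** if each hypothesis has the form $A\cap B$ with $B$ empirical.

Solvability is the achievability of everywhere convergence in Lin's sense. Being determined is much weaker. When $\mathcal S$ is a standard Borel space, Lusin's separation theorem shows that it just means that no two states with the same stream make different hypotheses true.

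DEFINITION 4.3. Given a problem with presupposition $A$, the **posterior** of $h$ at stage $n$ in state $s$ is $\mathbb P(h\mid A\cap[s|n])$.

- $\mathbb P$ **converges to the truth** in $s\in h$ if these posteriors are defined and tend to $1$.
- $\mathbb P$ is **complete** for the problem if it converges to the truth in every state of every hypothesis that is verifiable in the limit.
- $\mathbb P$ is **sound** for the problem if, for every hypothesis $h$ and every $s\in h$, the posteriors are defined and
$$\limsup_{n\to\infty}\ \mathbb P(h\mid A\cap[s|n])=1 .$$

Under a sound prior, the posterior of each false hypothesis has lower limit $0$. So *if the posterior of a hypothesis converges at all, its limit is the truth value of that hypothesis*.

A sound prior cannot do more than completeness asks. Suppose it converges to the truth throughout $h$. Then the method that outputs $h$ just when its posterior exceeds $1/2$ verifies $h$ in the limit.

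## §5. "Sound" + "complete".

THEOREM 5.1 (Soundness and Completeness Theorem). *Let countably many problems on one frame be given, together with a prior $\mathbb Q$ and $\varepsilon>0$. There is a prior $\mathbb P\ge(1-\varepsilon)\mathbb Q$ that is complete for all of these problems and sound for all the determined ones. Moreover, if $h$ is a hypothesis of one of the determined problems, $A$ is its presupposition, and $s\in h$, then*
$$\limsup_{n\to\infty}\ \min_{n\le m\le n^2}\ \mathbb P(h\mid A\cap[s|m])=1 .$$

The inequality $\mathbb P\ge(1-\varepsilon)\mathbb Q$ implies that the two priors differ by at most $\varepsilon$ on every proposition. It also implies that $\mathbb P$ merges with any chance distribution that is absolutely continuous with respect to $\mathbb Q$ [3]. The last clause of the theorem shows that even the time averages of the posteriors cannot converge to a wrong value.

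The theorem rests on a lemma, proved in Appendix A.2.

LEMMA 5.2 (Domination Lemma). *Let $(A_i,B_i)$, $i\ge1$, be pairs of propositions with $A_i\subseteq B_i$ and $B_i$ empirical. For every prior $\mathbb Q$ and $\varepsilon>0$ there is a prior $\mathbb P\ge(1-\varepsilon)\mathbb Q$ such that, for every $i$ and every $s\in A_i$, the ratios*
$$\rho_n=\frac{\mathbb P([s|n]\setminus B_i)}{\mathbb P([s|n]\cap A_i)}$$
*are defined and satisfy the following:*

1. $\liminf_n\max_{n\le m\le n^2}\rho_m=0$.
2. *If $B_i$ is a law, then $\lim_n\rho_n=0$.*

*Proof of Theorem 5.1.* Apply the lemma to the following countably many pairs.

For each hypothesis $h=A\cap B$ of a determined problem, with $B$ empirical, take $(h,B)$. Since $A\setminus h$ is disjoint from $B$, its posterior is at most $\rho_n$. Clause 1 gives soundness in the stronger form stated.

For each hypothesis $h$ that is verifiable in the limit, choose a method $M$ that verifies it. Put
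$$C_m=\{s\in\mathcal S: M(s|n)=h\text{ for all }n\ge m\}.$$
Each $C_m$ is a law, and $h=\bigcup_m(A\cap C_m)$. Take all the pairs $(A\cap C_m,C_m)$. Any $s\in h$ lies in some $A\cap C_m$, and $A\setminus h$ is disjoint from $C_m$. By clause 2, the posterior of $A\setminus h$ tends to $0$ in $s$. □

## §6. An inductive logic for first-order languages.

Fix a finite relational language with identity. Add names $a_1,a_2,\dots$ for the individuals successively observed. Sentences may contain these names, and a sentence without them is **pure**. A sentence is **universal** if it consists of universal quantifiers followed by a quantifier-free formula.

DEFINITION 6.1. A **first-order state** is a finite or countably infinite structure $\mathfrak A$ together with a sequence $b_1,b_2,\dots$ of its elements, which interpret the names. Repetitions are allowed. The $n$th datum gives the truth values of all atomic sentences in $a_1,\dots,a_n$. The state is **normal** if every element of $\mathfrak A$ occurs in the sequence, and **Cartesian** otherwise. The propositions are generated by the sentences.

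For sentences $\psi$ and $\varphi$, the **easy problem** $(\psi,\varphi)$ has hypotheses $\psi\wedge\varphi$ and $\psi\wedge\neg\varphi$ in the frame of normal states. The **hard problem** has the same hypotheses in the frame of all states.

There are finitely many nodes of each length, and each can be identified with a quantifier-free sentence. Every satisfiable sentence holds in some normal state. On normal states, quantifiers amount to countable unions and intersections over the names. Hence the stream determines the truth value of every sentence, every sentence is empirical, and every universal sentence is a law.

The next lemma is a version of a known characterization of first-order learnability [16, 19]. A proof is included in Appendix A.3.

LEMMA 6.2. *Suppose that $\psi\wedge\varphi$ is verifiable in the limit in the easy problem $(\psi,\varphi)$. Then every normal state satisfying $\psi\wedge\varphi$ satisfies a universal sentence $\theta$ such that $\psi\wedge\theta$ entails $\varphi$.*

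Call $\mathbb P$ **fully inductive** if $\mathbb P(\theta\mid\psi\wedge s|n)\to1$ whenever a normal state $s$ satisfies the sentence $\psi$ and the universal sentence $\theta$.

PROPOSITION 6.3. *For a prior on the normal states, the following are equivalent:*

1. *It is complete for all easy problems.*
2. *It converges to the truth in every state of every solvable easy problem.*
3. *It is fully inductive.*

*Proof.* Clearly 1 implies 2. For universal $\theta$, the problem $(\psi,\theta)$ is solved by accepting $\theta$ until a counterexample appears, so 2 implies 3. Lemma 6.2 shows that 3 implies 1. □

THEOREM 6.4. *There is a prior on the normal states that is sound and complete for all easy problems and whose values on sentences are uniformly computable from the halting problem. If the language has a binary predicate besides identity, every prior that is sound for all easy problems computes the halting problem.*

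So Putnam was right that no computable confirmation function will do, but one that is computable in the limit suffices. For other limits on computable inductive logics, and a limit-computable prior for arithmetic, see [17].

A Cartesian state has the same stream as the normal state obtained by deleting its unobserved individuals. So, with no presupposition, the prior of Theorem 6.4 becomes certain of every universal sentence that is never refuted. Any limit it reaches is the truth about the observed part of the world.

The theorem is proved in Appendix A.3.

## §7. Symmetry and the Cartesian problem.

DEFINITION 7.1. A prior is **exchangeable** if permuting the names never changes the probability of a sentence. The following two modes are Lin's [15].

- A prior converges to the truth **almost everywhere** if, for each hypothesis $h$, every node compatible with $h$ has an extension $\tau$ compatible with $h$ such that the prior converges to the truth throughout $h\cap[\tau]$.
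- It converges on a **maximal domain** if no method or prior converges to the truth in a strictly larger set of states.

THEOREM 7.2 (Symmetric Induction Theorem). *There is an exchangeable prior $\mathbb P$ on the normal states, positive on every satisfiable sentence, with the following properties for all pure $\psi$ and $\varphi$.*

1. *Suppose that, given $\psi$, the sentence $\varphi$ is equivalent to a Boolean combination of pure universal sentences. Then $\mathbb P$ converges to the truth in every state of the easy problem $(\psi,\varphi)$. On the hard problem, it converges almost everywhere and on a maximal domain.*
2. *If $\psi$ is an $\forall\exists$ sentence, for instance a tautology, then clause 1 applies whenever the easy problem is solvable.*
3. *Let $\xi(x_1,\dots,x_r)$ be a quantifier-free formula without names, and let $\sigma$ be a node of length $n\ge1$ compatible with $\psi$. Let $f$ be the proportion of tuples in $\{a_1,\dots,a_n\}^r$ that satisfy $\xi$ according to $\sigma$. Then*
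$$\big|\mathbb P\big(\xi(a_{n+1},\dots,a_{n+r})\mid\psi\wedge\sigma\big)-f\big|\le r^2/n .$$

Clause 3 is a uniform, polyadic form of what inductive logicians call Reichenbach's axiom. None of the clauses assumes that the observations really are a random sample. They hold in whatever order the individuals arrive, and also when no individual is observed twice.

The restriction in clause 2 cannot simply be dropped. Suppose it is presupposed that the world is a linear order with either a least or a greatest element, but not both. Which is it? This problem is solved by guessing the end of the observed order that has gone unchanged for longer. But enumerations without repetition of the positive and of the negative integers give, at every stage, the same evidence up to a permutation of names. An exchangeable prior has the same posteriors in both worlds, so it fails in one. Theorems 6.4 and 7.2 must therefore use different priors in such a language, and I do not claim that the second is sound.

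The theorem is proved in Appendix A.4.

## §8. What one prior cannot do.

Countability is needed in Theorem 5.1, since no prior gives positive probability to uncountably many incompatible laws. The restriction of soundness to determined problems cannot be dropped either. In Lin's **hard raven problem** there are three possible data, one of which is a counterexample. The hypothesis `Yes` is compatible with exactly the streams containing no counterexample, and `No` is compatible with all streams.

PROPOSITION 8.1. *No prior is sound for the hard raven problem.*

*Proof.* A sound prior gives `Yes` positive probability. By martingale convergence, the posterior of `Yes` then converges in some state where `Yes` is true. It has the same limit in a state with the same stream where `No` is true. Soundness requires that limit to be both $1$ and $0$. □

Lin's Theorem 9.4 says that some prior for the hard raven problem achieves his three modes together: "almost everywhere," "maximal," and "stable." It also says that every such prior sends the posterior of `Yes` to $1$ on each stream without a counterexample.

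PROPOSITION 8.2. *There are two problems on one frame such that the three modes are jointly achievable for each, but no prior achieves them for both.*

*Proof.* Let ravens be black, white, or green. A state specifies which colors occur and a stream of observations drawn from those colors. Ask whether $h_1$ is true, and ask whether $h_2$ is true:

> $h_1$: No raven is white.
>
> $h_2$: Some raven is white and none is green.

Each is the hard raven problem with its data renamed. The counterexample is a white raven for $h_1$ and a green one for $h_2$. By Lin's theorem, a prior achieving the three modes for both sends both posteriors to $1$ on the all-black stream. But $h_1$ and $h_2$ are incompatible. □

Both hypotheses are Boolean combinations of universal sentences. So the prior of Theorem 7.2 achieves "almost everywhere" and "maximal" for their first-order versions together. The conflict comes from adding stability.

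## §9. Conclusion.

A Bayesian need not excuse her long-run errors by saying that she gave them probability zero. Over any countable range of problems, she can converge wherever convergence can be guaranteed, and she can avoid false limits wherever the data stream determines the answer. This costs an arbitrarily small change in her opinions. In first-order logic, the first of these achievements is exactly full enumerative induction.

## §A. Appendix.

### A.1. The idea of proof of Lemma 5.2.

One pair $(A,B)$ is easy to handle. Choose checkpoints that every state in $A$ passes through, but that very little of the probability outside $B$ passes through. Then outweigh that probability with point masses in $A$.

The trouble is that the masses added for one pair count against other pairs, at infinitely many checkpoints of arbitrarily small probability. To prevent this, each repair splits its region of the state space, and later repairs are made within the pieces separately. A new repair can then threaten only finitely many old checkpoints. If it is small enough, it upsets none of them.

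### A.2. Proofs for Section 5: Soundness and completeness.

Write $\|\nu\|$ for the total mass of a measure and $\delta_z$ for the unit mass at $z$.

*Proof of Lemma 5.2.* We may assume that each pair occurs infinitely often in the list. Obtain $\mu_0$ from $\mathbb Q$ by adding point masses, of total at most $\varepsilon/2$, so that $\mu_0([\sigma]\cap A_i)>0$ whenever this set is nonempty.

**Regions.** We build a countably branching tree of propositions, called **regions**. The root is $\mathcal S$ and has depth $1$. When a region $H$ is treated, it receives an antichain $U$ and a set $T$ of nodes, its **checkpoints**. Its children are
$$H\cap[u]\quad(u\in U)\qquad\text{and}\qquad H\setminus[U].$$
They partition $H$. Treat one region at each stage $k=1,2,\dots$, in such a way that every region is eventually treated, after its parent. Stage $k$ defines $\mu_k=\mu_{k-1}+\nu_k$.

We maintain the following condition for every region treated so far, where $i$ is its depth and $\sigma$ is any of its checkpoints:
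$$\mu_k([\sigma]\cap A_i)>2^i\,\mu_k([\sigma]\setminus B_i).\tag{1}$$

**Choosing checkpoints.** Suppose that stage $k$ treats $H$, of depth $i$. Put $X=A_i\cap H$ and $B=B_i$. For any $\eta>0$ we can choose $U$ and $T$ so that:

- (a) every node in $T$ is compatible with $X$;
- (b) a state outside $B$ that passes through $\sigma\in T$ also passes through a member of $U$ extending $\sigma$;
- (c) $\mu_{k-1}([T]\setminus B)<\eta$.

*Case 1: $B$ is a law.* Let $U$ consist of the minimal nodes incompatible with $B$. Let $T$ consist of the nodes of length at least $N$ that are compatible with $X$. Each state $y\notin B$ passes through exactly one $u(y)\in U$. Since $X\subseteq B$, every checkpoint that $y$ passes through is a proper initial segment of $u(y)$. This gives (b). It also shows that $[T]\setminus B$ is contained in $\{y\notin B:|u(y)|>N\}$, and these sets decrease to $\varnothing$ as $N$ grows. So (c) holds for large $N$.

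*Case 2: otherwise.* Finite Borel measures on $D^{\mathbb N}$ are outer regular, and $B$ is empirical. So there is an antichain $W$ of nodes of length at least $i$ with
$$B\subseteq[W],\qquad \mu_{k-1}([W]\setminus B)<\eta .$$
Let $U$ consist of the extensions of length $|w|^2$ of the nodes $w\in W$. Let $T$ consist of the extensions of length at most $|w|^2$ of the nodes $w\in W$, keeping only those compatible with $X$. Then $U$ is an antichain and (a)–(c) hold.

**Adding mass.** For each $u\in U$ that has an initial segment in $T$, use (a) to choose $z_u\in X$ passing through the longest such segment. Summing over these $u$, put
$$\nu_k=2^i\sum_u\mu_{k-1}([u]\setminus B)\,\delta_{z_u}.$$
The sets $[u]$ involved are disjoint subsets of $[T]$, so $\|\nu_k\|<2^i\eta$.

Let $\sigma\in T$. By (b), the set $[\sigma]\setminus B$ is the union of the sets $[u]\setminus B$ for $u\in U$ extending $\sigma$. Each corresponding $z_u$ passes through $\sigma$. Hence
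$$\nu_k([\sigma]\cap A_i)\ge2^i\mu_{k-1}([\sigma]\setminus B).$$
Now $\nu_k$ has no mass outside $B$, and $\mu_0([\sigma]\cap A_i)>0$. So (1) holds at the new checkpoints.

**Protecting old checkpoints.** Let $H'$ be a region treated earlier, with depth $i'$, antichain $U'$, and checkpoints $T'$. All the mass of $\nu_k$ lies in $H$. So it can raise the right side of (1) at $\sigma\in T'$ only if $H$ meets $[\sigma]\setminus B_{i'}$. Only finitely many $\sigma\in T'$ are of this kind, as two cases show.

First suppose that $H$ is a descendant of $H'$. If $H$ descends through the child $H'\setminus[U']$, then by (b) there is no such $\sigma$. If it descends through $H'\cap[u]$, then by (b) every such $\sigma$ is an initial segment of $u$.

Otherwise $H$ and $H'$ lie within different children of a common ancestor $H_0$, since no descendant of $H$ has yet been treated. By (a), such a $\sigma$ is compatible with both children. At least one child has the form $H_0\cap[u]$, so one of $\sigma$ and $u$ extends the other. If $\sigma$ extended $u$, it would be incompatible with the other child. So $\sigma$ is again an initial segment of $u$.

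Thus only finitely many earlier instances of (1) are threatened. They are strict inequalities, and which ones they are does not depend on $\eta$. Choose $\eta$ so small that they all survive and $\|\nu_k\|\le\varepsilon2^{-k-1}$. This completes stage $k$.

**The limit.** Let $\mu=\mu_0+\sum_k\nu_k$ and $\mathbb P=\mu/\|\mu\|$. Since $\|\mu\|\le1+\varepsilon$, we have $\mathbb P\ge(1-\varepsilon)\mathbb Q$. Every instance of (1) holds for $\mathbb P$ with $\ge$ in place of $>$.

Let $s\in A_i$. The ratios $\rho_n$ are defined, by the choice of $\mu_0$. The state $s$ belongs to one region of depth $i$, and $\rho_m\le2^{-i}$ whenever $s|m$ is a checkpoint of that region. In Case 1 this is so for all large $m$. In Case 2 it is so for $n\le m\le n^2$, where $s|n\in W$ and hence $n\ge i$. The same pair recurs with arbitrarily large $i$, and both clauses follow. □

### A.3. Proofs for Section 6: First-order logic.

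*Proof of Lemma 6.2.* Let $M$ verify $\psi\wedge\varphi$ in the limit, and let $s=(\mathfrak A,b_1,b_2,\dots)$ be a normal state satisfying it. Suppose the names in $\psi$ and $\varphi$ are among $a_1,\dots,a_r$.

There is a finite sequence $\bar c$ from $\mathfrak A$, beginning with $b_1,\dots,b_r$, such that $M$ outputs $\psi\wedge\varphi$ on the data from every finite extension of $\bar c$ in $\mathfrak A$. Otherwise we could alternately extend the sequence to elicit another output and append the next element of $\mathfrak A$. That would produce a normal state in which $M$ fails.

Let $\Gamma(\bar x)$ be the set of universal formulas, with names among $a_1,\dots,a_r$, that $\bar c$ satisfies. Suppose that $\Gamma(\bar x)\cup\{\psi,\neg\varphi\}$ has a model. Take a countable one and enumerate it, beginning with the values of $\bar x$. Each sufficiently long initial segment of the resulting stream is also produced by an extension of $\bar c$ in $\mathfrak A$, since otherwise $\Gamma$ would deny that $\bar x$ has such an extension. So $M$ converges to $\psi\wedge\varphi$ in a state satisfying $\psi\wedge\neg\varphi$, a contradiction.

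By compactness, $\psi$ and a single $\gamma(\bar x)\in\Gamma$ entail $\varphi$. Obtain $\theta$ by replacing $\bar x$ with names that denote $\bar c$ in $s$. □

*Proof of Theorem 6.4.* Use the pairs $(\chi,\chi)$ for all sentences $\chi$, and $(\psi\wedge\theta,\theta)$ for all $\psi$ and all universal $\theta$. Treat the former by Case 2, which works for any empirical proposition, and the latter by Case 1. The former give soundness. The latter make the prior fully inductive, and hence complete.

It remains to carry out the construction with the halting problem as oracle. Until the last paragraph of this proof, "computable" and "decidable" are relative to that oracle. Satisfiability is then decidable. So Henkin's construction computes, from a satisfiable sentence, the theory of a normal state satisfying it.

Go through the satisfiable sentences in order, and list such a state whenever the current sentence is false in all states listed so far. The resulting states $y_1,y_2,\dots$ have distinct streams, and every satisfiable sentence holds in one of them. Start with $\mu_0=\sum_j2^{-j}\delta_{y_j}$, and always choose $z_u$ from this list. Each $\mu_k$ will be a computable element of $\ell^1$, and each region treated will be defined by a sentence.

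The threatened checkpoints are among the initial segments of the finitely many nodes $u$ that define the current and earlier regions. So a suitable $\eta$ can be computed.

In Case 1, the set $[T]\setminus B$ is defined by a sentence, and $N$ can be found by search. The children of the region are again defined by sentences.

In Case 2, find a finite part of the list that omits mass less than $\eta$, and let $F$ consist of its members outside $B$. Let $W$ consist of the nodes that are minimal among those of length at least $i$ through which no member of $F$ passes. Streams determine sentences, so $B\subseteq[W]$, and clearly $\mu_{k-1}([W]\setminus B)<\eta$. Leave the child $H\setminus[U]$ untreated. Each state $s$ in it has the stream of a member of $F$. That stream has positive probability, so $\mathbb P(\chi\mid s|n)\to1$ for every $\chi$ true in $s$. Both clauses of Lemma 5.2 therefore hold in $s$ anyway.

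In both cases $U$ and $T$ are decidable. Given a listed state outside $B$, we can decide whether it passes through $U$ and, if so, find where. (In Case 2 it does so exactly when it is not in $F$.) Hence $\nu_k$ is computable in $\ell^1$ from $\mu_{k-1}$. The bound on $\|\nu_k\|$ makes $\mathbb P$ computable.

Conversely, a prior that is sound for all easy problems is positive on exactly the satisfiable sentences. So these can be enumerated from its values. The unsatisfiable ones can be enumerated outright. Thus the prior decides satisfiability, which for a language with a binary predicate is equivalent to the halting problem. □

### A.4. Proofs for Section 7: Symmetry.

List the pure sentences as $\psi_1,\psi_2,\dots$ and the pure universal sentences as $\theta_1,\theta_2,\dots$. A **$k$-cell** is a satisfiable conjunction that asserts or denies each of $\psi_1,\dots,\psi_k,\theta_1,\dots,\theta_k$. There are at most $4^k$ of them. For $k$-cells, write $\alpha<\beta$ if they differ on some $\theta_i$ and $\alpha$ asserts the first one on which they differ.

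Call a prior $\mu$ **ranked** if it is positive on every satisfiable sentence and, whenever $\alpha<\beta$,
$$\lim_{n\to\infty}\ \max_\tau\ \frac{\mu(\beta\wedge\tau)}{\mu(\alpha\wedge\tau)}=0,$$
where $\tau$ ranges over the nodes of length $n$ compatible with $\alpha$. This uniformity in $\tau$ is what will allow us to symmetrize.

LEMMA A.1. *There is a countably supported ranked prior on the normal states.*

*Proof.* For each cell $\alpha$ and node $\tau$ compatible with it, fix a normal state $z(\alpha,\tau)$ satisfying both.

Fix $k$ for the moment. Let $y$ be a normal state with $k$-cell $\beta$, and let $\alpha<\beta$. Then $y$ falsifies a universal sentence that $\alpha$ asserts. So its stream has a longest initial segment $\tau_\alpha(y)$ compatible with $\alpha$. For $N\ge0$, define a linear operator on finite, countably supported measures by
$$R_N\delta_y=\sum_{\alpha<\beta,\ |\tau_\alpha(y)|\ge N}\delta_{z(\alpha,\tau_\alpha(y))}.$$
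We have $\|R_N\lambda\|\le4^k\|\lambda\|$, and $\|R_N\lambda\|\to0$ as $N\to\infty$ by dominated convergence. Also $R_0^{2^k}=0$, because $R_0$ moves mass strictly downward in $<$. Finally, if $\alpha<\beta$ and $\tau$ is compatible with $\alpha$, then
$$(R_N\lambda)(\alpha\wedge\tau)\ge\lambda(\beta\wedge\tau)\qquad\text{whenever }|\tau|\ge N,\tag{2}$$
since $\tau_\alpha(y)$ extends $\tau$ for each $y$ satisfying $\beta\wedge\tau$.

Start with a countably supported prior $\mu_0$ that is positive on every satisfiable sentence. At stage $k$, using the operators for $k$-cells, put
$$\nu_k=\sum_{j<2^k}(8^kR_0)^j\,8^kR_{N_k}\mu_{k-1},\qquad\mu_k=\mu_{k-1}+\nu_k,$$
with $N_k$ so large that $\|\nu_k\|\le2^{-k}$. Then
$$\nu_k=8^k(R_{N_k}\mu_{k-1}+R_0\nu_k).$$

Say that $\lambda$ is *$k$-ranked at $\tau$* if $\lambda(\alpha\wedge\tau)\ge8^k\lambda(\beta\wedge\tau)$ for all $k$-cells $\alpha<\beta$ with $\alpha$ compatible with $\tau$. By (2), $\nu_k$ is $k$-ranked at every node, and $\mu_k$ is $k$-ranked at every node of length at least $N_k$.

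Suppose $\lambda$ is $j$-ranked at $\tau$, where $j\ge k$. Let $\alpha<\beta$ be $k$-cells with $\alpha$ compatible with $\tau$. Some $j$-cell refining $\alpha$ is compatible with $\tau$, and it is below each of the at most $4^{j-k}$ $j$-cells refining $\beta$. Hence
$$\lambda(\beta\wedge\tau)\le4^{j-k}8^{-j}\lambda(\alpha\wedge\tau).\tag{3}$$
In particular, $\lambda$ is $k$-ranked at $\tau$. So for every $k$, the finite measure $\mu=\mu_k+\sum_{j>k}\nu_j$ is $k$-ranked at all nodes of length at least $N_k$. Applying (3) to $\mu$ with $j\to\infty$ shows that $\mu/\|\mu\|$ is ranked. □

Fix a prior $\mu$ as in Lemma A.1. Let $d_m$ be the least positive value of $\mu(\alpha\wedge\tau)$ over all $k$-cells $\alpha$ with $k\le m$ and all nodes $\tau$ of length at most $m$. Define positive numbers $p_1,p_2,\dots$ with sum $1$ by
$$p_m=4^{-m}d_m\,p_{m-1}\qquad(m\ge2).$$

Draw positive integer **labels** $\ell_1,\ell_2,\dots$ from a Pólya urn: after $n$ draws, of which $n_i$ were $i$, the next is $i$ with probability $(p_i+n_i)/(n+1)$. A sequence $\ell$ of $n$ labels has probability
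$$\pi(\ell)=\frac1{n!}\prod_ip_i^{(n_i)},\qquad\text{where }x^{(r)}=x(x+1)\cdots(x+r-1).$$
So the labels are exchangeable. Almost surely every label appears, because $\prod_{t\ge1}(1-p_i/t)=0$.

Independently draw $(\mathfrak A,b_1,b_2,\dots)$ from $\mu$. Let $\mathbb P$ be the distribution of $(\mathfrak A,b_{\ell_1},b_{\ell_2},\dots)$. It is an exchangeable prior on the normal states. It is positive on every satisfiable sentence, since $\mu$ is and $\pi(1,2,\dots,n)>0$.

LEMMA A.2. *$\mathbb P$ is ranked.*

*Proof.* Fix $k$-cells $\alpha<\beta$, and let $\sigma$ be a node of length $n$ compatible with $\alpha$. An **explanation** of size $m$ is a pair $(\ell,\tau)$ such that:

- $\ell$ is a sequence of $n$ labels with maximum $m$;
- $\tau$ is a node of length $m$ that says of $a_{\ell_1},\dots,a_{\ell_n}$ what $\sigma$ says of $a_1,\dots,a_n$.

For every pure $\gamma$,
$$\mathbb P(\gamma\wedge\sigma)=\sum_{(\ell,\tau)}\pi(\ell)\,\mu(\gamma\wedge\tau).\tag{4}$$

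Call an explanation **tight** if it uses every label up to $m$. In that case $\tau$ and $\sigma$ describe the same finite structure, so $\tau$ is compatible with $\alpha$. Any explanation can be **compressed** to a tight one $(\ell',\tau')$ by deleting the unused labels and renumbering the rest in order. Since the $p_i$ decrease, $\pi(\ell)\le\pi(\ell')$. If the original was not tight, its largest label $m$ has been lowered, so
$$\pi(\ell)\le(p_m/p_{m-1})\,\pi(\ell')=4^{-m}d_m\,\pi(\ell').$$
Given $(\ell',\tau')$, at most $2^m$ sequences $\ell$ with maximum at most $m$ compress to $\ell'$. For each of them, the sum of $\mu(\beta\wedge\tau)$ over $\tau$ is at most $1$.

Fix $K\ge k$, let $n>K$, and split the sum (4) for $\beta$ into three parts.

*Tight explanations of size greater than $K$.* Since $\mu$ is ranked, these contribute at most $\eta_K\,\mathbb P(\alpha\wedge\sigma)$, where $\eta_K$ does not depend on $\sigma$ and tends to $0$ as $K\to\infty$.

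*Other explanations of size greater than $K$.* Those of size $m$ contribute at most
$$2^m4^{-m}d_m\sum\pi(\ell'),$$
where the sum is over tight explanations $(\ell',\tau')$ of size less than $m$. Each of these has $\mu(\alpha\wedge\tau')\ge d_m$. By (4), the contribution is at most $2^{-m}\mathbb P(\alpha\wedge\sigma)$. Summing over $m>K$ gives at most $2^{-K}\mathbb P(\alpha\wedge\sigma)$.

*Explanations of size at most $K$.* These contribute at most $2^K\sum\pi(\ell)$, summed over tight explanations $(\ell,\tau)$ of size at most $K$. In each of those, some label occurs at least $n/K$ times.

Fix a node $\tau$ of length $m\le K$ and a label $i\le m$. Let $\Lambda$ be the set of $\ell$ such that $(\ell,\tau)$ is a tight explanation with $n_i\ge n/K$, and suppose it is nonempty. Let $\tau^+$ extend $\tau$ by saying that $a_{m+1}=a_i$. Then $\mu(\alpha\wedge\tau^+)\ge d_{K+1}$.

For $\ell\in\Lambda$, consider all sequences obtained by changing any subset of the occurrences of $i$ to $m+1$. By Vandermonde's identity for rising factorials, their total probability is
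$$\pi(\ell)\,\frac{(p_i+p_{m+1})^{(n_i)}}{p_i^{(n_i)}}=\pi(\ell)\prod_{t=0}^{n_i-1}\Big(1+\frac{p_{m+1}}{p_i+t}\Big)\ \ge\ \pi(\ell)\,p_{K+1}\log\frac nK .$$
Different members of $\Lambda$ give disjoint sets of sequences. Any of these sequences, combined with a state satisfying $\alpha\wedge\tau^+$, produces $\alpha\wedge\sigma$. Therefore
$$\mathbb P(\alpha\wedge\sigma)\ge d_{K+1}\,p_{K+1}\log(n/K)\sum_{\ell\in\Lambda}\pi(\ell).$$
The number of pairs $(\tau,i)$ depends only on $K$. So the third part is at most $c_K\,\mathbb P(\alpha\wedge\sigma)/\log(n/K)$ for a constant $c_K$.

Altogether, uniformly in $\sigma$,
$$\frac{\mathbb P(\beta\wedge\sigma)}{\mathbb P(\alpha\wedge\sigma)}\le\eta_K+2^{-K}+\frac{c_K}{\log(n/K)} .$$
Let $n\to\infty$ and then $K\to\infty$. □

*Proof of Theorem 7.2.*

*Clause 1.* Choose $k$ so that $\psi$ is among $\psi_1,\dots,\psi_k$ and the universal sentences involved are among $\theta_1,\dots,\theta_k$. Let $s$ be any state satisfying $\psi$, normal or Cartesian. Call a $k$-cell *alive* if it asserts $\psi$ and is compatible with every $s|n$. The cell of $s$ is alive. For large $n$, only alive cells are compatible with $\psi\wedge s|n$.

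Let $\alpha$ be a $<$-minimal alive cell. Since $\mathbb P$ is ranked, the posterior concentrates on the cells that agree with $\alpha$ about $\theta_1,\dots,\theta_k$. So the posterior of $\varphi$ converges to the truth value that $\alpha$ gives it.

By compactness, $\alpha$ holds in some state with the same stream as $s$. Thus on every stream of the hard problem, $\mathbb P$ converges to an answer that is true in some state with that stream. Any rival that succeeds wherever $\mathbb P$ does must have the same limit on every stream. So the domain of $\mathbb P$ is maximal.

Suppose next that the stream of $s$ exhibits a counterexample to each of $\theta_1,\dots,\theta_k$ that is false in $s$. Every alive cell then denies those sentences. So the cell of $s$ is minimal, and $\mathbb P$ converges to the truth in $s$. This covers all normal states.

Finally, let $h$ be a hypothesis of the hard problem and $\sigma$ a node compatible with it. Among the states in $h\cap[\sigma]$, choose one that falsifies as many of $\theta_1,\dots,\theta_k$ as possible. Change its observations after $\sigma$ to make it normal, which affects no pure sentence. Some initial segment $\tau$ of its stream extends $\sigma$ and exhibits counterexamples to all the $\theta_i$, $i\le k$, that it falsifies. By maximality, every state in $h\cap[\tau]$ falsifies exactly the same ones. By the preceding paragraph, $\mathbb P$ converges to the truth throughout $h\cap[\tau]$. So it converges almost everywhere.

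*Clause 2.* This is a standard chain argument (cf. [7, §3.1]). Suppose that the easy problem is solvable but that, given $\psi$, the sentence $\varphi$ is equivalent to no Boolean combination of pure universal sentences. By compactness there are countable models $\mathfrak A$ of $\psi\wedge\varphi$ and $\mathfrak B$ of $\psi\wedge\neg\varphi$ that satisfy the same pure universal sentences. The method of diagrams gives a chain of countable structures
$$\mathfrak A_0\subseteq\mathfrak B_0\subseteq\mathfrak A_1\subseteq\mathfrak B_1\subseteq\cdots$$
with each $\mathfrak A_j$ elementarily equivalent to $\mathfrak A$ and each $\mathfrak B_j$ to $\mathfrak B$.

The union satisfies $\psi$, because $\psi$ is $\forall\exists$. Enumerate the union. By Lemma 6.2, it satisfies a universal sentence $\theta$ that, together with $\psi$, decides $\varphi$. The individuals named in $\theta$ all belong to some $\mathfrak A_j$. So $\theta$ holds in both $\mathfrak A_j$ and $\mathfrak B_j$, although they satisfy $\psi$ and disagree about $\varphi$. This is a contradiction.

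*Clause 3.* Condition on the state drawn from $\mu$ and on the first $n$ labels. These settle whether $\psi\wedge\sigma$ holds. Label number $n+j$ can be generated by choosing uniformly among $n+j$ options: copy one of the $n+j-1$ earlier labels, or draw afresh from $(p_i)$. These choices are independent.

With probability at least $1-\sum_{j\le r}j/(n+j)\ge1-r^2/n$, each of the next $r$ choices copies one of the first $n$ labels. Given that event, the $r$ positions copied are independent and uniform, so $\xi(a_{n+1},\dots,a_{n+r})$ has probability exactly $f$. The bound follows. □
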